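# The Cost of Imitating the ART 1 Division by Subtraction on Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The ART 1ₘ algorithm of Serrano-Gotarredona and Linares-Barranco (1996) replaces the division in the ART 1 choice function by a subtraction. This paper studies how many nodes are then needed to recover the classification made by the division. Learning is frozen, templates are binary, inputs are uniformly random, and several nodes may share a category. Consider ART 1 classifiers with at most $C\ge3$ templates whose sizes and mutual distances are comparable. Without search, the worst-case number of subtractive nodes needed to reach a small error $\varepsilon$ is $C^{\Theta(1/\varepsilon^2)}$. The upper bound does not depend on the number of pixels. It uses spare pixels held at zero, and it also covers well separated classifiers with analog weights. The lower bound allows arbitrary binary templates, offsets and vigilance, and it extends to search. For suitable classifiers with large enough templates, $N$ nodes and at most $r$ vigilance tests per input must satisfy $r^2\log(NC)=\Omega(\varepsilon^{-2}\log C)$.*

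**Keywords**—Adaptive resonance theory (ART), Choice functions, Binary weights, Winner-take-all networks, Lower bounds.

## 1. INTRODUCTION

The ART 1 architecture (Carpenter & Grossberg, 1987) assigns a binary pattern to a category through a competition among stored templates. The overlap of each template with the input is divided by a quantity that grows with the size of the template. Since dividers are costly in hardware, Serrano-Gotarredona and Linares-Barranco (1996) subtracted a multiple of the template size instead. They proved that the resulting algorithm, ART 1ₘ, retains the learning properties of ART 1. They also compared the two algorithms on random patterns, and tuned the parameters of one to make it resemble the other. Carpenter and Gjaja (1994) proposed similar choice functions for Fuzzy ART.

That work leaves open whether subtractive hardware can make the classifications that ART 1 makes, and at what cost. A designer can do much more than tune a parameter. The area saved on dividers can be spent on extra nodes with different templates, and many nodes can be mapped to one category, as in ARTMAP (Carpenter et al., 1991). The vigilance subsystem can also be used to correct the first choice. We allow all of these resources and obtain the following results, with learning frozen and errors measured on uniformly random patterns.

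- *Nodes are an expensive substitute for division:* There are ART 1 classifiers with at most $C$ categories, learned in one pass, whose imitation with a small error $\varepsilon$ and without search takes $C^{\Omega(1/\varepsilon^2)}$ nodes. Exact imitation of two categories without search can take a number of nodes exponential in the number of pixels.
- *That many nodes suffice:* If the templates have comparable sizes and mutual distances, $C^{O(1/\varepsilon^2)}$ ART 1ₘ nodes and some spare pixels are enough, however many pixels there are. The same construction replaces well separated analog weight vectors by binary templates.
- *Search helps only at a cost in time:* For the hard classifiers, $N$ nodes and $r$ vigilance tests per input leave an error of order at least $r^{-1}\sqrt{\log C/\log(NC)}$, provided the templates are large enough.
- *The reverse imitation is cheap:* With spare pixels, ART 1 reproduces any subtractive competition exactly and needs no extra nodes.

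The closest earlier results concern nearest neighbor representations of Boolean functions. Hajnal et al. (2022) showed that deciding whether at least a third of the pixels are on takes exponentially many binary prototypes under the Hamming distance, although two real prototypes suffice. That function is almost constant on random patterns, and two binary prototypes represent it once offsets are allowed. Kilic et al. (2023) studied the resolution of real prototypes, and DiCicco et al. (2025) related these models to circuit classes. These works concern exact representation. Our lower bound concerns approximation and survives both offsets and search. To our knowledge, no matching bounds were known for approximating such a classifier with binary prototypes.

Section 2 defines the problem and states the two theorems. Sections 3 and 4 prove the lower and the upper bound. Section 5 translates the constructions into ART 1ₘ and ART 1 networks and examines what search can achieve. The Appendix contains two binomial estimates.

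## 2. FROM THE TWO CHOICE FUNCTIONS TO THE IMITATION PROBLEM

We identify a pattern $\mathbf I\in\{0,1\}^M$ with its set of active pixels. Logarithms are natural. The letters $c$ and $A$ denote positive absolute constants, which may change from line to line.

An *ART 1 classifier* consists of binary templates $\mathbf y_1,\dots,\mathbf y_C$ and a parameter $L>1$. It assigns $\mathbf I$ to the category with the largest score

$$S_k(\mathbf I)=\frac{|\mathbf I\cap\mathbf y_k|}{\beta+|\mathbf y_k|},\qquad \beta=L-1. \tag{1}$$

This is the choice made among the committed nodes of a trained ART 1 system with the vigilance switched off. All ties, here and below, go to the lowest index.

A *subtractive network* has $N$ nodes and a vigilance $\rho\in[0,1]$. Node $j$ has a binary template $\mathbf z_j$, a category label, and two real offsets $\tau_j$ and $\gamma_j$. It computes

$$T_j=|\mathbf I\cap\mathbf z_j|+\tau_j,\qquad G_j=|\mathbf I\cap\mathbf z_j|-\rho|\mathbf I|+\gamma_j. \tag{2}$$

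The following terms will be used.

(a) *Accepted node:* Nodes are ordered by decreasing $T_j$. Node $j$ *passes* if $G_j\ge0$. The first node that passes is accepted.

(b) *Search depth:* A network of depth $r$ answers with the label of the accepted node if that node is among the first $r$. Otherwise it gives no answer. In a network *without search*, all nodes always pass and $r=1$.

(c) *Error:* This is the probability, for $\mathbf I$ uniform on $\{0,1\}^M$, that the network fails to give the answer of the classifier.

(d) *Regular classifier:* Let $s$ be the largest template size. An ART 1 classifier is $\delta$-regular if all template sizes, and all Hamming distances between different templates, are at least $\delta s$.

(e) *Analog classifier:* This chooses the largest of the scores $\langle\mathbf w_k,\mathbf I\rangle+e_k$, where $e_k$ is real and each $\mathbf w_k\in[0,1]^M$ has at most $s$ nonzero entries. It is $\kappa$-*separated* if $\|\mathbf w_k-\mathbf w_{k'}\|_2^2\ge\kappa s$ for all $k\ne k'$.

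The ART 1ₘ choice function is $L_A|\mathbf I\cap\mathbf z_j|-L_B|\mathbf z_j|+L_M$. It is the case $\tau_j=-(L_B/L_A)|\mathbf z_j|$, $\gamma_j=0$ of eqn (2). The Hamming nearest neighbor rule is another special case. Fixing the values of some pixels in a subtractive network gives a subtractive network on the remaining pixels, because the fixed pixels only change the offsets.

The essential restriction in eqn (2) is that all overlaps enter linearly and with one common gain. Multilevel weights, duplicated or complemented input pixels, and nonlinear functions of the overlaps are outside this model.

> **Theorem 1.** Let $C\ge3$ and $L>1$, and let $m\ge L^2$ be an integer. There is an ART 1 classifier with at most $C$ disjoint templates, of sizes $m$, $2m$ and $4m$, with the following property. Every subtractive network with $N$ nodes and depth $r$ that imitates it with error at most $\varepsilon$ satisfies
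> $$r^2\log(NC)\ \ge\ c\,\min\Big\{m,\ \frac{\log C}{\varepsilon^2}\Big\}. \tag{3}$$
> For $\varepsilon=0$ the minimum is $m$.

ART 1 learns this classifier from one presentation of each template, because a pattern disjoint from all stored templates selects an uncommitted node.

> **Theorem 2.** Let $C\ge2$ and $0<\varepsilon<1$. Every $\kappa$-separated analog classifier with $C$ categories is imitated with error at most $\varepsilon$ by a subtractive network without search that has
> $$N\le C^{A/(\kappa\varepsilon)^2} \tag{4}$$
> nodes and templates of size at most $s$.

A $\delta$-regular ART 1 classifier with smallest template size $s_0$ is an analog classifier with $\mathbf w_k=\mathbf y_k(\beta+s_0)/(\beta+|\mathbf y_k|)$. Its nonzero weights are at least $\delta$, so it is $\delta^3$-separated. The classifier of Theorem 1 is $1/4$-regular. Taking $r=1$ and $m$ large in eqn (3) therefore gives matching bounds.

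> **Corollary.** Fix $L>1$ and $0<\delta\le1/4$. Let $N^*(C,\varepsilon)$ be the least number of nodes that suffices to imitate, without search and with error at most $\varepsilon$, each $\delta$-regular ART 1 classifier with at most $C$ categories. For $C\ge3$ and positive $\varepsilon$ below an absolute constant,
> $$C^{c/\varepsilon^2}\ \le\ N^*(C,\varepsilon)\ \le\ C^{A/(\delta^6\varepsilon^2)}. \tag{5}$$

## 3. ON THE NUMBER OF NODES THAT SUBTRACTION REQUIRES

The proof examines the boundary between two ART 1 templates of different sizes. If a node accepted near this boundary has a template far from the ART 1 template of its category, then it is also accepted on the wrong side. If all such templates are close to the ART 1 templates, then the common gain gives the boundary the wrong slope.

In Subsections A–D the pixels form two disjoint blocks $U$ and $V$, each of size between $m$ and $4m$. Put

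$$a=|\mathbf I\cap U|,\qquad b=|\mathbf I\cap V|,\qquad t=a-\theta b,\qquad 1/4\le\theta\le0.51.$$

Fix a subtractive network with $N$ nodes and depth $r$. A pattern is *wrong* if $t>0$ and the network does not answer "$U$", or if $t<0$ and it does not answer "$V$". Assume that

$$|\theta-\omega|\ge\frac1{10},\qquad\text{where }\ \omega=\frac{\min\{\rho,1-\rho\}}{\max\{\rho,1-\rho\}}. \tag{6}$$

Fix $Y\ge100\sqrt{m\log(3N)}$ and put $\Lambda=m/Y$, so that $\Lambda\le Y/10^4$. Let $a_0$ and $b_0$ be real numbers with $a_0=\theta b_0$, lying within $Y/10$ of $|U|/2$ and $|V|/2$, respectively. The *box* centered at $(a_0,b_0)$ is

$$\mathcal B=\{\mathbf I:\ |a-a_0|\le2\Lambda,\ |b-b_0|\le2\Lambda\}.$$

> **Boundary Lemma.** There are absolute constants $A_0$ and $c_0>0$ such that, if $\Lambda\ge A_0r$, at least a fraction $c_0/r$ of the patterns in $\mathcal B$ are wrong.

Let $\eta\le10^{-5}$ be a positive constant, to be fixed in Subsection D. Until then, $c$ and $A$ do not depend on $\eta$. Put $A_0=5/\eta$ and $\ell=\lfloor\eta\Lambda/r\rfloor$. Then $\ell\ge5$ and $Y\le m/4$. The proof uses four more notions.

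(a) *Slice:* This is the set of patterns with given counts $(a,b)$. In $\mathcal B$ both counts are within $Y/2$ of half the block size, so adjacent slices differ in size by a factor of at most $e^{AY/m}$. Hence all slices of $\mathcal B$ have sizes between $W$ and $AW$ for some number $W$, and $|\mathcal B|\le A\Lambda^2W$. We write $H=\ell\Lambda W$.

(b) *Strip:* This is $\mathcal S=\{\mathbf I:|b-b_0|\le\Lambda,\ |t|\le2\ell\}$. Its patterns also satisfy $|a-a_0|\le\Lambda$.

(c) *Parts of node $j$:* These are the nonempty sets among $U\cap\mathbf z_j$, $U\setminus\mathbf z_j$, $V\cap\mathbf z_j$ and $V\setminus\mathbf z_j$. On a part $Q$ the template has a constant value $z_Q\in\{0,1\}$.

(d) *Typical pattern:* This is a pattern with $\big||\mathbf I\cap Q|-|Q|/2\big|\le Y$ for every part $Q$ of every node.

On a slice of $\mathcal B$, the mean of $|\mathbf I\cap Q|$ is within $Y/2$ of $|Q|/2$. A sum of $n$ binary values sampled without replacement deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/n}$ (Hoeffding, 1963). The fraction of the slice that is not typical is therefore at most

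$$8N\,e^{-Y^2/(8m)}<1/100. \tag{7}$$

### A. Moves toward a Template

To flip a pixel *toward* $\mathbf z_j$ is to change it from disagreement to agreement with $\mathbf z_j$. By eqn (2), such a flip decreases neither $G_j$ nor any difference $T_j-T_{j'}$. The set of nodes that precede $j$ can therefore only shrink. In particular, the set

$$R_j=\{\mathbf I:\ j\text{ is among the first }r\text{ nodes}\}$$

is closed under flips toward $\mathbf z_j$. Each pattern belongs to at most $r$ of these sets.

A *shift by $h$ in a part $Q$* flips $h$ pixels, chosen uniformly among the pixels of $Q$ that disagree with $\mathbf z_j$.

> **Lemma 1.** Let $0\le h\le|Q|/(8Y)$. Put unit mass on each pattern with $\big||\mathbf I\cap Q|-|Q|/2\big|\le Y$, and distribute this mass according to a shift by $h$ in $Q$. Then each pattern receives mass at most 8. Moreover, each successive flip has at least $|Q|/4$ pixels to choose from.

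*Proof.* We may assume $h\ge1$, so that $n=|Q|\ge8Y$. Also $h\le\Lambda/2\le Y$. The number of agreements in $Q$ thus stays at most $n/2+2Y\le3n/4$, which proves the second claim.

A pattern with $v+h$ agreements receives mass only from patterns with $v$ agreements. If it receives any, the amount is

$$\frac{\binom{v+h}{h}}{\binom{n-v}{h}}\le\Big(\frac{n/2+2Y}{n/2-2Y}\Big)^h\le\Big(1+\frac{16Y}{n}\Big)^h\le e^2<8.\qquad\square$$

This is the double counting between levels of the cube that goes back to Sperner (1928).

### B. Vigilance Tests Rarely Change

> **Lemma 2.** Let $Q$ be a part of node $j$ with $q=|z_Q-\rho|>0$, and let $y\ge1$. The number of typical patterns in $\mathcal S\cap R_j$ with $|G_j|\le4qy$ is at most
> $$A\,\frac{\ell\,y\,Y^2}{m|Q|}\,|R_j\cap\mathcal B|. \tag{8}$$

*Proof.* Call this set of patterns $\mathcal X$. Let $Q'$ be a largest part of node $j$ in the block that does not contain $Q$, so that $|Q'|\ge m/2$. Consider all integer pairs $(h,h')$ with $0\le h\le|Q|/(8Y)$ and $0\le h'\le|Q'|/(8Y)$. There are at least $m|Q|/(128Y^2)$ of them.

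For each pair, put unit mass on every pattern of $\mathcal X$ and shift it by $h$ in $Q$ and by $h'$ in $Q'$. All the mass lands in $R_j\cap\mathcal B$. By Lemma 1, applied to the two disjoint parts, a pattern receives mass at most 64 from each pair. It remains to show that it receives mass from at most $A\ell y$ pairs.

Let $\Delta=\pm h$ and $\Delta'=\pm h'$ be the changes in the numbers of active pixels in $Q$ and $Q'$. Their signs are fixed by $\mathbf z_j$. The change in $G_j$ is $(z_Q-\rho)(\Delta+\sigma\Delta')$, where

$$\sigma=\frac{z_{Q'}-\rho}{z_Q-\rho}\in\{1,\,-\omega,\,-1/\omega\}.$$

The change in $t$ is $\Delta-\theta\Delta'$ if $Q\subset U$, and $-\theta(\Delta-\Delta'/\theta)$ if $Q\subset V$. Put $\theta'=\theta$ in the first case and $\theta'=1/\theta$ in the second.

Fix the final pattern. Since the initial pattern lies in $\mathcal X$, the number $\Delta+\sigma\Delta'$ lies in a fixed interval of length $8y$, and $\Delta-\theta'\Delta'$ lies in a fixed interval of length $16\ell$. In every case $|\sigma+\theta'|\ge1/10$. This follows from eqn (6), from $\omega\le1$ and $\theta\le0.51$, and from $|1/\theta-1/\omega|\ge|\theta-\omega|$.

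Subtracting the two constraints leaves at most $A(\ell+y)$ values of $\Delta'$. For each of them there are at most $A\min\{\ell,y\}$ values of $\Delta$. The product is at most $A\ell y$. □

Call a move from $\mathbf I$ to $\mathbf I'$ *disturbed* if one of the first $r$ nodes at $\mathbf I$ passes at exactly one of the two patterns.

> **Lemma 3.** Let each pattern in some set of typical patterns of $\mathcal S$ be moved by at most $9\ell$ successive random flips. Suppose that each flip, given the initial pattern and the earlier flips, hits any given pixel with probability at most $P/m$. Then the expected number of disturbed moves is at most $AP\eta H$.

*Proof.* Fix a node $j$. For each of its parts, let $Z_Q$ be the number of flips in $Q$ and put $q_Q=|z_Q-\rho|$. If the test of $j$ changes, then $\sum_Qq_QZ_Q$ is positive and at least $|G_j(\mathbf I)|$. Hence some part satisfies

$$q_Q>0,\qquad Z_Q\ge1,\qquad |G_j(\mathbf I)|\le4q_QZ_Q. \tag{9}$$

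This event is increasing in $Z_Q$. For every $\mathbf I$, the variable $Z_Q$ is stochastically dominated by a binomial variable $Z$ with $9\ell$ trials and success probability $\min\{1,P|Q|/m\}$. The law of $Z$ does not depend on $\mathbf I$.

Apply Lemma 2 with $y=Z$ whenever $Z\ge1$, and average over $Z$. The expected number of initial patterns in $R_j$ that satisfy eqn (9) is at most

$$A\,\frac{\ell Y^2}{m|Q|}\cdot\frac{9\ell P|Q|}{m}\,|R_j\cap\mathcal B|\ \le\ AP\,\frac{\ell^2}{\Lambda^2}\,|R_j\cap\mathcal B|.$$

Now sum over parts and nodes, using $\sum_j|R_j\cap\mathcal B|\le r|\mathcal B|$. The total is at most $APr\ell^2W\le AP\eta H$. □

### C. Accepted Templates Are Close to the ART 1 Templates

Let $X$ be the number of wrong patterns in $\mathcal B$. Call a pattern of $\mathcal S$ *good* if it is typical, has $t\ne0$, and is not wrong.

Let $j$ be the node accepted at a good pattern $\mathbf I$. The *defect* $D(\mathbf I)$ is the symmetric difference between $\mathbf z_j$ and the block named by the label of $j$. It depends only on $j$.

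> **Lemma 4.** At most $8X+A\eta H$ good patterns have $|D(\mathbf I)|\ge m/100$.

*Proof.* The defect is a union of at most two parts of $j$. For each node whose defect has size at least $m/100$, fix one of these parts with $|Q|\ge m/200$. Shift every good pattern accepted by that node by $9\ell$ in $Q$. Since $\eta\le10^{-5}$, we have $9\ell\le\Lambda/1600\le|Q|/(8Y)$. Thus Lemma 1 applies, and Lemma 3 applies with $P=800$.

Suppose that the label of $j$ is "$U$". Each flip turns off a pixel of $U$ or turns on a pixel of $V$, so it lowers $t$ by at least $1/4$. The final pattern $\mathbf I'$ lies in $\mathcal B$ and has $t\le2\ell-9\ell/4<0$. If the label is "$V$", the same argument gives $t>0$ at $\mathbf I'$.

Suppose now that the move is not disturbed. Every node that precedes $j$ at $\mathbf I'$ also preceded it at $\mathbf I$. Such a node was among the first $r$ and failed at $\mathbf I$, so it still fails. Node $j$ still passes. Hence $j$ is accepted at $\mathbf I'$, and $\mathbf I'$ is wrong.

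All undisturbed moves that end at a given $\mathbf I'$ therefore use the same node and the same part. By Lemma 1 their total mass is at most 8. The undisturbed moves thus have total mass at most $8X$. By Lemma 3 the disturbed moves have total mass at most $A\eta H$. □

### D. Close Templates Give the Wrong Slope

*Proof of the Boundary Lemma.* There are at least $c\ell\Lambda$ slices with $|b-b_0|\le\Lambda/2$ and $0<t\le0.4\ell$. Choose one of them uniformly, and choose $\mathbf I$ uniformly in it. Form a set $F$ by choosing uniformly $2\ell$ active pixels of $U$ and $3\ell$ active pixels of $V$. Put $\mathbf I'=\mathbf I\setminus F$.

This lowers $t$ by $(2-3\theta)\ell$, which lies between $0.47\ell$ and $1.25\ell$. Hence both patterns lie in $\mathcal S$, and $t(\mathbf I)>0>t(\mathbf I')$.

By symmetry, $\mathbf I'$ is uniform in its slice. Given $\mathbf I'$, the set $F$ is a uniform choice of $2\ell$ inactive pixels of $U$ and $3\ell$ inactive pixels of $V$. No pattern has probability greater than $A/H$ of being $\mathbf I$ or $\mathbf I'$. Throughout $\mathcal B$, each block has at least $m/4$ active and at least $m/4$ inactive pixels. Lemma 3 therefore applies to the move in either direction with $P=4$.

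Consider the following events.

(i) One of the two patterns is not typical. By eqn (7), this has probability at most $0.02$.

(ii) One of them is wrong. This has probability at most $AX/H$.

(iii) One of them is good and has a defect of size at least $m/100$. By Lemma 4, this has probability at most $A(X/H+\eta)$.

(iv) Both are typical, and the move is disturbed in at least one direction. By Lemma 3, this has probability at most $A\eta$.

(v) Both are good, both defects are smaller than $m/100$, and $|D(\mathbf I)\cap F|+|D(\mathbf I')\cap F|\ge\ell$. Given either pattern, a pixel belongs to $F$ with probability at most $12\ell/m$. By Markov's inequality, this event has probability at most $0.24$.

We claim that one of the five events always occurs. Suppose that none of (i)–(iv) does. Let $j$ and $j'$ be the nodes accepted at $\mathbf I$ and $\mathbf I'$. Neither move is disturbed, so both nodes pass at both patterns. Therefore

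$$T_j(\mathbf I)\ge T_{j'}(\mathbf I),\qquad T_{j'}(\mathbf I')\ge T_j(\mathbf I').$$

Adding these inequalities cancels the offsets and gives $|\mathbf z_j\cap F|\ge|\mathbf z_{j'}\cap F|$. Node $j$ has label "$U$" and node $j'$ has label "$V$", so

$$2\ell+|D(\mathbf I)\cap F|\ \ge\ |\mathbf z_j\cap F|\ \ge\ |\mathbf z_{j'}\cap F|\ \ge\ 3\ell-|D(\mathbf I')\cap F|. \tag{10}$$

Thus (v) occurs, which proves the claim.

It follows that $1\le0.26+A(X/H+\eta)$. Fix $\eta$ so small that $A\eta\le0.24$. Then $X\ge cH$, and $X/|\mathcal B|\ge c\ell/\Lambda\ge c_0/r$. □

### E. From Two Categories to Many

*Proof of Theorem 1.* Let $A_1$ be a large absolute constant. If $m<A_1\log C$, eqn (3) holds for every network, and we take one template of each size. Assume from now on that $m\ge A_1\log C$.

Scores of small templates fluctuate more than scores of large ones. We choose the number of templates of each size so that all three sizes compete for first place. Put

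$$\lambda=\sqrt{m/\log C},\qquad u=\frac12+\frac1{16\lambda},\qquad a_s=u(\beta+s)\quad(s=m,2m,4m).$$

The overlap $B_s$ of a random pattern with a template of size $s$ is binomial with parameters $s$ and $1/2$. The score exceeds $u$ exactly when $B_s>a_s$. Let $p_s$ be the probability of this event. The Appendix shows that

$$\frac cC\le p_s\le\frac12,\qquad \Pr(B_s=h\mid B_s>a_s)\ge\frac c\lambda\quad\text{for all integers }h\in(a_s,a_s+\lambda]. \tag{11}$$

Take $C_s=\min\{\lfloor C/3\rfloor,\lceil1/p_s\rceil\}$ templates of size $s$, all disjoint. Then $c\le C_sp_s\le2$, and the scores are independent.

Now fix a subtractive network. Put $Y=100\sqrt{m\log(NC)}$ and $\Lambda=m/Y$, so that $\Lambda\le\lambda/100$. If $\Lambda<A_0r$, then $r^2\log(NC)\ge cm$ and eqn (3) holds. Assume therefore that $\Lambda\ge A_0r$.

Since $\beta\le\sqrt m$ and $m$ is large, the ratio $\theta=(\beta+m)/(\beta+s)$ lies in $[0.5,0.51]$ for $s=2m$ and in $[0.25,0.26]$ for $s=4m$. Whatever the vigilance, one of these two ratios satisfies eqn (6). Fix that value of $s$.

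For a template $U$ of size $m$ and a template $V$ of size $s$, let $\mathcal E_{UV}$ be the event that exactly these two templates have scores above $u$. These events are disjoint. Since $1-p\ge4^{-p}$ for $0\le p\le1/2$, their total probability is at least

$$(C_mp_m)(C_sp_s)\,4^{-6}\ge c.$$

Condition on $\mathcal E_{UV}$ and on all pixels outside $U\cup V$. The network becomes a subtractive network on $U\cup V$ with the same $N$, $r$ and $\rho$. The input is uniform on $\{a>a_m,\ b>a_s\}$. Whenever $t=a-\theta b$ is nonzero, its sign gives the answer of ART 1.

The line $t=0$ passes through $(a_m,a_s)$. Consider the boxes with centers

$$(a_m+10n\theta\Lambda,\ a_s+10n\Lambda),\qquad n=1,\dots,\lfloor\lambda/(10\Lambda)\rfloor-1.$$

They are disjoint, and their counts lie in $(a_m,a_m+\lambda]\times(a_s,a_s+\lambda]$. By eqn (A.1) of the Appendix, their centers are within $3\sqrt{m\log C}\le Y/10$ of half the block sizes. The Boundary Lemma thus applies to each of them.

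There are at least $c\lambda/\Lambda$ boxes. By eqn (11), each has conditional probability at least $c(\Lambda/\lambda)^2$. Averaging over the conditioning gives

$$\varepsilon\ \ge\ c\cdot\frac\lambda\Lambda\cdot\frac{\Lambda^2}{\lambda^2}\cdot\frac1r\ \ge\ \frac cr\sqrt{\frac{\log C}{\log(NC)}}, \tag{12}$$

which implies eqn (3). □

### F. Remarks

Some condition like eqn (6) is necessary. If $\rho/(1-\rho)=\theta$, a node with template $U$ and $\gamma_j=0$ has $G_j=(1-\rho)t$. The vigilance subsystem thus supplies one ratio free of charge. This is why Theorem 1 uses three template sizes.

Without search we may take $\rho=0$, and two disjoint templates of sizes $m$ and $2m$ already give a lower bound. For $m\ge L^2$ their boundary passes within $\sqrt m$ of the mean counts. Take $Y=100\sqrt{m\log(3N)}$. If $\Lambda\ge A_0$, there are at least $c\sqrt m/\Lambda$ disjoint boxes along the boundary within $A\sqrt m$ of the mean counts, each of probability at least $c\Lambda^2/m$. The Boundary Lemma then gives $\varepsilon\ge c\Lambda/\sqrt m$. In either case, $\log(3N)\ge c\min\{m,\varepsilon^{-2}\}$.

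## 4. ON THE NUMBER OF NODES THAT SUFFICES

We now show that a competition among random binary templates behaves like a soft competition among analog ones. For an analog classifier and a number $g>0$, define

$$\pi_k(\mathbf I)=\frac{\exp\big(g(\langle\mathbf w_k,\mathbf I\rangle+e_k)\big)}{\sum_{k'}\exp\big(g(\langle\mathbf w_{k'},\mathbf I\rangle+e_{k'})\big)}. \tag{13}$$

### A. Analog Weights from Binary Templates

We use a classical fact (see Yellott, 1977). Let $\xi_1,\xi_2,\dots$ be independent Gumbel variables, with $\Pr(\xi_j\le x)=\exp(-e^{-x})$. Then $j$ maximizes $x_j+\xi_j$ with probability proportional to $e^{x_j}$. The idea of sampling in this manner from a fixed random list comes from channel simulation (Li & El Gamal, 2018; Havasi et al., 2019).

> **Lemma 5.** For every analog classifier, every input distribution, every $g>0$ and every integer $K\ge1$, there is a subtractive network without search, with $CK$ nodes and templates of size at most $s$, whose error under that distribution is at most
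> $$\mathbb E\big[1-\max_k\pi_k(\mathbf I)\big]+2\sqrt{\frac{e^{g^2s/16}-1}{K}}. \tag{14}$$

*Proof.* Choose $q_{ki}\in[0,1]$ such that

$$\frac{1-q_{ki}+q_{ki}e^{g/2}}{1-q_{ki}+q_{ki}e^{-g/2}}=e^{gw_{ki}}.$$

This is possible because the left side increases continuously from 1 to $e^g$. Draw a template $\mathbf z$ whose pixels are independent and active with probabilities $q_{ki}$. It lies in the support of $\mathbf w_k$. Put $\Phi=\exp\big(g(|\mathbf I\cap\mathbf z|-|\mathbf z|/2)\big)$. For every binary input,

$$\mathbb E\Phi=\prod_i\big(1-q_{ki}+q_{ki}e^{g(I_i-1/2)}\big)=\nu_k\,e^{g\langle\mathbf w_k,\mathbf I\rangle}, \tag{15}$$

where $\nu_k=\prod_i(1-q_{ki}+q_{ki}e^{-g/2})$ does not depend on $\mathbf I$.

The logarithmic moment generating function $\psi$ of a binary variable has $\psi(0)=0$ and $\psi''\le1/4$. Hence $\psi(2x)-2\psi(x)\le x^2/4$. Applying this with $x=\pm g/2$ to at most $s$ pixels gives

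$$\mathbb E\Phi^2\le e^{g^2s/16}(\mathbb E\Phi)^2. \tag{16}$$

For each category $k$, draw $K$ such templates independently. Give each of them the label $k$ and the offset

$$\tau_j=e_k-|\mathbf z_j|/2+(\xi_j-\log\nu_k)/g.$$

Fix $\mathbf I$. Let $\phi_k$ be the average of $\Phi/\mathbb E\Phi$ over the $K$ templates of category $k$, and put $\bar\phi=\sum_k\pi_k\phi_k$. Given the templates, the winner has label $k$ with probability $\pi_k\phi_k/\bar\phi$, by eqn (15) and the Gumbel property. Since this probability is at most 1,

$$\Big|\frac{\pi_k\phi_k}{\bar\phi}-\pi_k\Big|\le|1-\bar\phi|+\pi_k|\phi_k-1|\le2\sum_{k'}\pi_{k'}|\phi_{k'}-1|.$$

By eqn (16), the mean of the right side is at most the second term of eqn (14). The correct category has the largest $\pi_k$. Averaging over $\mathbf I$ shows that eqn (14) bounds the mean error of the random network. Some realization does at least as well. □

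### B. The Soft Competition Is Almost Hard

The next argument is a discrete version of the integration by parts used for Gibbs measures in spin glass theory (Talagrand, 2011).

> **Lemma 6.** For a $\kappa$-separated classifier, uniform inputs and $0<g\le1$,
> $$\mathbb E\big[1-\max_k\pi_k(\mathbf I)\big]\le\frac{42}{\kappa g}\sqrt{\frac{\log C}{s}}. \tag{17}$$

*Proof.* Put $\bar w_i=\sum_k\pi_kw_{ki}$, and regard it as a function of a real input vector. Then

$$\frac{\partial\bar w_i}{\partial I_i}=\frac g2\sum_{k,k'}\pi_k\pi_{k'}(w_{ki}-w_{k'i})^2.$$

Moving $I_i$ within $[0,1]$ changes each $\pi_k$ by a factor of at most $e^g\le e$. Consequently,

$$\mathbb E\big[(I_i-\tfrac12)\bar w_i\big]=\tfrac14\,\mathbb E\big[\bar w_i|_{I_i=1}-\bar w_i|_{I_i=0}\big]\ge\frac{g}{8e^2}\,\mathbb E\sum_{k,k'}\pi_k\pi_{k'}(w_{ki}-w_{k'i})^2.$$

Sum over $i$. By separation and the inequality $\sum_k\pi_k^2\le\max_k\pi_k$,

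$$\frac{g\kappa s}{8e^2}\,\mathbb E\big[1-\max_k\pi_k\big]\ \le\ \mathbb E\max_k\sum_iw_{ki}(I_i-\tfrac12).$$

Each of the $C$ sums on the right has a moment generating function at most $e^{x^2s/8}$. Their maximum therefore has mean at most $\sqrt{(s\log C)/2}$. Since $8e^2/\sqrt2<42$, eqn (17) follows. □

### C. Choice of the Parameters

*Proof of Theorem 2.* Put $g=84\sqrt{(\log C)/s}\,/(\kappa\varepsilon)$, and note that $\kappa\le2$.

If $g\le1$, take $K=\lceil16\varepsilon^{-2}e^{g^2s/16}\rceil$. By Lemma 6, each term of eqn (14) is at most $\varepsilon/2$. Since $e^{g^2s/16}=C^{441/(\kappa\varepsilon)^2}$, the number $CK$ of nodes satisfies eqn (4).

If $g>1$, then $s<84^2\log C/(\kappa\varepsilon)^2$, and an exact construction is small enough. For each $k$ and each subset $\mathbf z$ of the support of $\mathbf w_k$, create a node with label $k$ and offset $e_k+\langle\mathbf w_k,\mathbf z\rangle-|\mathbf z|$. Its value $T$ minus the score of category $k$ is

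$$\sum_i\big[z_i(I_i-1)+w_{ki}(z_i-I_i)\big].$$

Every term is at most zero, and all terms vanish when $\mathbf z$ agrees with $\mathbf I$ on the support. The best node of each category thus reproduces the score of that category. Numbering the nodes by category also reproduces the ties. There are at most $C2^s$ nodes, which satisfies eqn (4). □

### D. Remarks

Lemma 5 also identifies inputs on which subtraction is cheap. Suppose that the winning analog score always leads the others by at least $\Delta$. With $g=\log(2C/\varepsilon)/\Delta$, the first term of eqn (14) is at most $\varepsilon/2$. If

$$\Delta\ge\sqrt{2s}\,\log(2C/\varepsilon)/\varepsilon,$$

the second term is at most $\varepsilon/2$ already for $K=1$. One node per category then suffices. The cost in Theorem 1 comes from inputs for which the competition is close.

## 5. EXTENDING THE CONSTRUCTIONS TO ART NETWORKS AND TO SEARCH

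### (a) Offsets from Spare Pixels

Consider a subtractive network without search whose templates have size at most $s$. Renumber its nodes by decreasing fractional part of $\tau_j$, keeping the old order among equal fractional parts, and round every offset down. Because overlaps are integers, the winner does not change. A node whose offset is more than $s$ below the largest one never wins and can be removed. We may therefore place all offsets in any chosen interval of $s+1$ consecutive integers.

*An ART 1ₘ realization.* Place the offsets in $[-2s,-s]$, and provide $4s$ spare input pixels held at 0. Add $-2\tau_j-|\mathbf z_j|$ of them to template $j$. With $L_A=2L_B$, the ART 1ₘ choice value is $2L_BT_j+L_M$. Theorem 2 thus holds for ART 1ₘ itself, with the vigilance switched off. The templates are loaded into the network, and we do not claim that its learning rule finds them.

*An ART 1 realization.* Place the offsets in $[0,s]$. Add to template $j$ a total of $\tau_j$ spare pixels held at 1, and enough spare pixels held at 0 to bring its size to $2s$. Equation (1) then gives the score $T_j/(\beta+2s)$. With $3s$ spare pixels and no extra nodes, ART 1 reproduces the subtractive competition on every input.

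### (b) Replacing Nodes by Search

Every ART 1 classifier with $C$ templates of size at most $s$ is imitated exactly by a subtractive network with $N=r\le C(s+1)$. Take $\rho=0$. For each $k$ and each integer $0\le h\le|\mathbf y_k|$, create a node with template $\mathbf y_k$, label $k$ and $\gamma=-h$. Space the offsets $\tau$ more than $s$ apart, so that the nodes are always examined in order of decreasing $h/(\beta+|\mathbf y_k|)$, with ties ordered by $k$. The first node that passes belongs to the ART 1 winner.

For three disjoint templates, a shorter list gives an approximation. Let $J$ be a positive integer, and let $\Gamma$ consist of 0 and the quantiles of orders $1/J,2/J,\dots,1$ of the three scores. For each $k$ and each $v\in\Gamma$, use a node that passes exactly when $S_k\ge v$. Order these nodes by decreasing $v$ and then by $k$.

An error requires the winning score to lie strictly inside a gap of $\Gamma$, while another score lies in the same gap or at its lower end. The scores are independent, and each lies in a given open gap with probability at most $1/J$. The error is therefore at most $6/J$, with $N=r\le9J+3$.

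For $C=3$ and large $m$, Theorem 1 gives an error of at least $c/(r\sqrt{\log r})$ for a network of this size. Its dependence on the search depth is therefore optimal in this case up to a factor of order $\sqrt{\log r}$.

## 6. CONCLUSIONS

Subtraction retains the learning properties of ART 1, but it represents classifications far less economically than division. For regular classifiers on uniformly random patterns, and without search, the worst-case cost of removing the dividers is $C^{\Theta(1/\varepsilon^2)}$ nodes. The same number of nodes suffices to replace well separated analog weight vectors by binary templates. In the opposite direction, a few spare pixels per template pixel let division imitate any subtractive competition with no extra nodes.

Search can replace nodes, subject to the trade-off of eqn (3). We have shown that this trade-off is tight without search, and nearly tight for three categories when $N=r$. We have not determined the optimum between these two cases, or the worst case for classifiers that are not regular.

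## APPENDIX

We prove eqn (11). Recall that $m\le s\le4m$, that $\beta\le\sqrt m$, and that $\lambda$ exceeds a large constant. Put $d=\sqrt{m\log C}=m/\lambda$, so that $\lambda\le\sqrt m\le d$. Since $a_s-s/2=s/(16\lambda)+u\beta$,

$$d/16\ \le\ a_s-s/2\ \le\ 2d. \tag{A.1}$$

In particular, $p_s\le1/2$.

Write $f(h)=\Pr(B_s=h)$. The standard entropy bound for binomial coefficients gives

$$f(h)\ge(2s)^{-1/2}\exp\big(-4(h-s/2)^2/s\big),\qquad0<h<s.$$

For the integers $h\in(a_s,a_s+\sqrt m]$ we have $h-s/2\le s/(16\lambda)+2\sqrt m$, and hence $(h-s/2)^2/s\le(\log C)/32+8$. Summing over these integers gives $p_s\ge cC^{-1/8}\ge c/C$.

Next, $f(h+1)/f(h)=(s-h)/(h+1)$. By eqn (A.1),

$$\frac{f(h+1)}{f(h)}\le1-\frac1{32\lambda}\quad(a_s<h\le s),\qquad \frac{f(h+1)}{f(h)}\ge1-\frac{14}{\lambda}\quad(a_s<h\le a_s+\lambda). \tag{A.2}$$

Let $h_0$ be the first integer above $a_s$. The first inequality gives $p_s\le32\lambda f(h_0)$. The second gives $f(h)\ge cf(h_0)$ for all integers $h\in(a_s,a_s+\lambda]$. Together they give $f(h)/p_s\ge c/\lambda$, which completes the proof of eqn (11).
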